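# An Exact Subexponential-Time Decomposition Method for Random Nonmonotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We consider the complementarity problem on the box $[-1,1]^n$ with $F(x)=x-\sigma(q+Gx)$, where $G$ and $q$ have independent centered Gaussian entries of variances $1/n$ and $\tau^2$. The parameters $\sigma,\tau>0$ are fixed and satisfy an explicit mean-field instability condition, which holds for all large $\sigma$. In this range $F$ is, with high probability, neither monotone nor a $P_0$-function. We give a randomized algorithm in the real-number model that finds an exact solution in $\exp(n^{1-\beta})$ operations, with $\beta>0$ depending on $\sigma$, with probability tending to one. The algorithm splits the projection onto the box into a smooth part and a nonsmooth part, and removes the nonsmooth part by a random walk whose covariance is the inverse of a Levenberg-Marquardt matrix.

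## 1. Introduction

Given $F:R^n\to R^n$, the box-constrained complementarity problem asks for $x\in[-1,1]^n$ such that

$$F_i(x)\ge0\ \text{ if }x_i=-1,\qquad F_i(x)=0\ \text{ if }|x_i|<1,\qquad F_i(x)\le0\ \text{ if }x_i=1. \tag{1}$$

This is a standard complementarity problem in the variables $(x+\mathbf 1,y)\ge0$, with mapping $(F(x)+y,\mathbf 1-x)$. It has a solution whenever $F$ is continuous.

A common approach is to minimize a merit function, such as the squared Fischer-Burmeister residual. Su, Lu, and Liu [1] split this residual into smooth and nonsmooth parts and apply a trust-region filter method, with the aim of dispensing with monotonicity. Their proof rests on a regularity hypothesis, which says that the model has no stationary points other than solutions. The usual sufficient condition for properties of this kind is that $F$ be a $P_0$-function [2], and complexity bounds are known for uniform $P$-functions [3]. In general, (1) is PPAD-hard even for affine $F$ [4]. This leaves the question of whether a decomposition method can provably reach a solution of a *typical* problem far outside these classes.

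We study this question for

$$F(x)=x-\sigma(q+Gx),\qquad G_{ij}\sim N(0,1/n),\quad q_i\sim N(0,\tau^2), \tag{2}$$

with all entries independent. Put $\phi(z)=\max\{-1,\min\{1,\sigma z\}\}$. Then (1) reads $x=\phi(q+Gx)$, componentwise. Let $\gamma$ denote a standard normal variable. By concavity, the equation $t=E\,\phi(\sqrt{\tau^2+t}\,\gamma)^2$ has a unique root $t_*\in(0,1)$. Our assumption is

$$\chi:=E\,\phi'\big(\sqrt{\tau^2+t_*}\,\gamma\big)^2>1. \tag{3}$$

This is the usual mean-field criterion for chaos in a random network [5, 6]. It holds for all large $\sigma$ (Section 5). It also forces $\sigma>1$. Since the largest real eigenvalue of $G$ tends to $1$ [7], the matrix $I-\sigma G$ then has a negative eigenvalue with high probability, and so it is not a $P_0$-matrix.

**Theorem 1.** *Fix $\sigma,\tau>0$ satisfying (3), and let $\beta=10^{-5}/(1+\sigma^2)$. There is a randomized algorithm which, for large $n$, uses at most $\exp(n^{1-\beta})$ operations and either returns an exact solution of (1)-(2) or reports failure. The probability of failure, over the data and the algorithm, tends to zero. An operation is an arithmetic operation on reals, a square root, a comparison, or the drawing of a standard normal number.*

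Enumerating the active sets takes $3^n$ linear solves. We know of no published bound $2^{o(n)}$ for this problem in the range (3).

For related ensembles, the physics literature predicts exponentially many solutions, almost all of them unstable [6, 8]. In [6] they are found numerically by restarting the Levenberg-Marquardt method. The closest rigorous work is that of Montanari and Subag on Gaussian equations on a sphere. They compute near-solutions in [9]. In [10] they compute true zeros in polynomial time, but for bounded degree they need about $\sqrt{n\log n}$ more unknowns than equations. Problem (1) has no spare unknowns, and a point with small residual need not be close to a solution.

Our method sets aside $n^{1-2\beta+o(1)}$ of the conditions, and a random walk solves the others. The main work is to show that the walk yields a very large family of *exact* solutions of this relaxed problem, in nearly orthogonal directions. The family is so large that one of its active sets also satisfies the omitted conditions.

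Several ingredients have earlier sources. Building an output from martingale increments comes from spin glass optimization [11, 12]; see also [13]. The starting point uses Bolthausen's conditioning argument [14]. Walks in the kernel of a constraint system are familiar from discrepancy theory [15]. Our smoothing is a discrete form of the stochastic representation of curvature flow [16], and the rounding step is an argument of Kashin type [17]. The scalar equation that fixes $c_j$ in Lemma 3 occurs, with $\mu=0$, in the determinant formula of [6].

Section 2 constructs the decomposition and the search directions. Section 3 states the algorithm. Theorem 1 is proved in Section 4, and Section 5 gives an example.

## 2. Preliminaries

We use the parameters

$$\nu=\frac1{1+\sigma^2},\quad k=\lceil n^{1-2\beta}\rceil,\quad m=n-2k,\quad p=m+k,\quad \delta=\frac km,\quad \mu=\frac{\delta}{\log^2n},$$

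$$\epsilon=n^{-1/100},\quad \eta=\epsilon^{1/4},\quad N=2\lceil\epsilon^{-2}\rceil,\quad M=\lceil\exp(k\log^4n)\rceil .$$

Throughout, $n$ is large. The choice of $\beta$ gives $\delta\ge\eta^{\nu/25}$.

Having fixed these parameters, we multiply $G$, $q$, and $\tau$ by $\sqrt{n/m}$ and divide $\sigma$ by the same factor. This leaves $F$ unchanged and gives $G_{ij}\sim N(0,1/m)$. The new $\sigma,\tau$ converge to the old ones, and $1+\sigma^2\le1/\nu$.

The letter $C$ denotes positive constants depending only on the original $\sigma,\tau$. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. "With high probability" (w.h.p.) means with probability $1-o(1)$. The matrix $G_0$ is the upper left $m\times p$ block of $G$, and $G_{00}$ is its upper left $m\times m$ block. Vectors are padded with zeros where necessary.

We use the following standard facts [18, 19].

- We have $\|G\|\le3$ with probability at least $1-e^{-n/C}$.
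- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $s$ with probability at most $2e^{-s^2/(2L^2)}$.
- The Poincaré inequality $\operatorname{Var}f(\gamma)\le Ef'(\gamma)^2$ holds.
- If $\gamma,\gamma'$ are jointly Gaussian with correlation $r$, the orthonormal Hermite polynomials satisfy $EH_l(\gamma)H_{l'}(\gamma')=r^l\,1_{l=l'}$.
- A Gaussian polynomial $f$ of degree $l$ satisfies $\|f\|_r\le r^{l/2}\|f\|_2$ for $r\ge2$ (hypercontractivity).

### 2.1. Decomposition of the Projection Function

Let $\mathcal U$ be the set of nondecreasing $\sigma$-Lipschitz functions from $R$ to $[-1,1]$.

**Lemma 2.** *Let $u\in\mathcal U$, $c\in[0,1]$, and $h>0$. For each $z$ there is exactly one $w=w(z)>0$ such that*

$$w^2(1+cD^2)=h,\qquad D=D(z)=E\,u'(z+w\gamma). \tag{4}$$

*The function $(\mathcal S_{c,h}u)(z)=E\,u(z+w(z)\gamma)$ is smooth, lies in $\mathcal U$, and satisfies $0\le(\mathcal S_{c,h}u)'\le D$.*

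*Proof.* Put $A=E\gamma u(z+w\gamma)=wD$, $B_1=E\gamma u'(z+w\gamma)$, and $B_2=E\gamma^2u'(z+w\gamma)$. Then $\partial_zA=B_1$ and $\partial_wA=B_2\ge0$. So $w^2+cA^2=h$ has a unique root. It is smooth in $z$, with $w'=-cAB_1/(w+cAB_2)$. Hence

$$(\mathcal S_{c,h}u)'=D-\frac{cAB_1^2}{w+cAB_2},$$

which lies in $[0,D]$ because $B_1^2\le DB_2$. $\square$

Given $t\in[0,1]$, $T\in(0,2]$, and $c_1,\dots,c_N\in[0,1]$, set

$$h=T/N,\qquad u_N=\phi,\qquad u_{j-1}=\mathcal S_{c_j,h}u_j .$$

Let $D_j(\cdot)$ be the function $D$ in (4) for $(u_j,c_j)$, and put $b_j=(1+c_jD_j^2)^{-1/2}$ and $a_j=D_jb_j$. Then $\nu\le b_j^2\le1$. With independent standard normal variables $\gamma_j$, define

$$Z_0=\sqrt{\tau^2+t}\,\gamma_0,\qquad Z_j=Z_{j-1}+\sqrt h\,b_j(Z_{j-1})\gamma_j . \tag{5}$$

Then $u_j(Z_j)$ is a martingale. Thus, for $j<N$, $\phi=u_j+(\phi-u_j)$ is a smooth plus nonsmooth decomposition with $|\phi-u_j|\le\sigma\sqrt{(N-j)h}$.

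Inside expectations, $D_j,a_j,b_j$ are evaluated at $Z_{j-1}$. Lemma 2 gives $0\le u_j'(Z_j)\le D_{j+1}$. So $(D_j)$ is a nonnegative submartingale, and the numbers $d_j=ED_j^2$ satisfy

$$E(D_l-D_j)^2\le d_l-d_j\le2\sigma\sqrt{E(D_l-D_j)^2}\qquad(j\le l). \tag{6}$$

Write

$$u_j(Z_j)-u_{j-1}(Z_{j-1})=\sqrt h\,a_j\gamma_j+R_j .$$

Given the past, $R_j$ is orthogonal to $1$ and to $\gamma_j$. The Poincaré inequality gives $ER_j^2\le h(d_{j+1}-d_j)$, where $d_{N+1}=\sigma^2$. Therefore

$$\sum_jER_j^2\le\sigma^2h. \tag{7}$$

**Lemma 3.** *There is a constant $T_0>0$ such that the parameters can be chosen with $T\ge T_0$ and*

$$Eu_0(Z_0)^2=t,\qquad Eu_0'(Z_0)^2\le d_1=1,\qquad Ea_j^2=1-\mu,\qquad \sigma^2c_j\ge d_j-1+\mu .$$

*Proof.* We first claim that, for a small $T_0$ and all large $n$, the conditions $T=T_0$ and $Eu_0(Z_0)^2=t$ imply $Eu_0'(Z_0)^2>1$. Otherwise there is a sequence with $T\to0$ and $n\to\infty$ along which $Eu_0'(Z_0)^2\le1$. Along it $u_0\to\phi$ uniformly, so $t\to t_*$ and $u_0'\to\phi'$ weakly. Lower semicontinuity gives $\chi\le1$, contrary to (3).

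On $[0,1]\times[T_0,2]\times[0,1]^N$ consider the map

$$t\mapsto Eu_0(Z_0)^2,\qquad T\mapsto T+d_1-1,\qquad c_j\mapsto c_j+Ea_j^2-(1-\mu),$$

followed by projection onto this box. It is continuous, because the root in (4) is unique and $D=A/w$. Take a fixed point, which exists by Brouwer's theorem.

The claim excludes $T=T_0$, so $d_j\ge d_1\ge1$. This excludes $c_j=0$. The value $c_j=1$ would give $Ea_j^2\le1-\nu<1-\mu$, so it is excluded too. Hence $Ea_j^2=1-\mu$.

Now $1\ge E\phi(Z_N)^2\ge T(1-\mu)$, so $T<2$ and $d_1=1$. The last assertion follows from $1-\mu\ge d_j/(1+c_j\sigma^2)$. $\square$

We fix these parameters from now on. The next lemma shows that the slopes $D_j$ keep changing along the process.

**Lemma 4.** *(i) $P(|Z_N-y|\le s)\le Cs^\nu$ for all $y$ and all $s>0$.*

*(ii) There is a constant $C_1\ge1$ such that $d_l-d_j\ge((l-j)h)^{C_1}/C-Ch$ for $j<l\le N$.*

*Proof.* Let $f_V(z)=\exp(-(z-y)^2/(2V))$. Then $Ef_V(z+w\gamma)=(V/(V+w^2))^{1/2}f_{V+w^2}(z)$. For $\nu h\le w^2\le h$, Bernoulli's inequality gives

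$$\Big(\frac V{V+\nu h}\Big)^{1/(2\nu)}f_{V+\nu h}(z)\le Ef_V(z+w\gamma)\le\Big(\frac V{V+h}\Big)^{\nu/2}f_{V+h}(z).$$

Both bounds telescope along (5). With $V=s^2$, the upper bound proves (i). The lower bound gives $Ef_{s^2}(Z_j)\ge s^C$ for bounded $y$ and small $s$. Since $f_{s^2}(z)\le e^{-1/(2s)}$ when $|z-y|>\sqrt s$, it follows that

$$P(|Z_j-y|\le\sqrt s)\ge s^C. \tag{8}$$

For (ii), the monotonicity of $d_j$ lets us assume that $s=(l-j+1)h$ is below a small constant. Put

$$Z^*=Z_{j-1}+\sqrt h\sum_{r=j}^l(1+c_rD_j^2)^{-1/2}\gamma_r .$$

By (6), $E(Z_l-Z^*)^2\le C(d_l-d_j)$. Using (6), (7), and $a_r=D_rb_r$, we obtain

$$E\big[u_l(Z^*)-u_{j-1}(Z_{j-1})-D_j(Z^*-Z_{j-1})\big]^2\le C(d_l-d_j+h). \tag{9}$$

By Chebyshev's inequality, there is a constant $C_0$ with $u_l\ge1/2$ on $[C_0,\infty)$ and $u_l\le-1/2$ on $(-\infty,-C_0]$. Consider the increments of $u_l$ on a grid of spacing $\sqrt s$. One of those meeting $[-C_0,C_0]$ is at least $\sqrt s/(3C_0)$. One of those in $[C_0,5C_0]$ is at most $\sqrt s/(6C_0)$. So some second difference, at a point $|y|\le C$, has size at least $s/C$.

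Hence $u_l$ differs from any affine function of slope in $[0,\sigma]$ by at least $s/C$ on an interval of length $s/C$ within distance $2\sqrt s$ of $y$. Given $Z_{j-1}$, the variable $Z^*-Z_{j-1}$ is Gaussian with variance in $[\nu s,s]$. So the left side of (9) is at least $s^{5/2}P(|Z_{j-1}-y|\le\sqrt s)/C$. Now apply (8). $\square$

Put $\theta=\delta^{1/(5C_1)}$. By (6) and Lemmas 3 and 4, there is a constant $c_*>0$ such that

$$c_j\ge c_*\quad\text{if }j>N/2,\qquad E(D_l-D_j)^2\ge2\sqrt\delta\quad\text{if }(l-j)h\ge\theta. \tag{10}$$

### 2.2. Random Levenberg-Marquardt Directions

**Definition 5.** For $c\in[\mu/\sigma^2,1]$ and $D\in[0,\sigma]^m$, put $b_i=(1+cD_i^2)^{-1/2}$ and $a_i=D_ib_i$ for $i\le m$. The pair $(c,D)$ is *admissible* if

$$\hat\mu:=1-\frac1m\sum_{i\le m}a_i^2\in[\mu/2,2\mu].$$

In that case put $\kappa=c(1-\hat\mu)$ and $\vartheta=\sqrt{(\hat\mu-\epsilon^2)/\delta}$. For $m<i\le p$ put $a_i=\vartheta$ and $b_i=0$. Let $\Lambda$ be the diagonal matrix with $\Lambda_i=1-b_i^2-\kappa a_i^2$. Define

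$$Jv=G_0(a\circ v)-(b_iv_i)_{i\le m},\qquad \Sigma=(\Lambda+\epsilon^{-2}J^TJ)^{-1},\qquad S=\operatorname{diag}(a)\,\Sigma\,\operatorname{diag}(a).$$

The equation $Jv=0$ is the linearization of the first $m$ smoothed equations, with $k$ extra free variables. We have $\Lambda_i=c\hat\mu a_i^2$ for $i\le m$, and $1/2\le\Lambda_i\le1-\epsilon$ for $i>m$. The definitions also give

$$|a|^2=m(1-\epsilon^2),\qquad \sum_{i\le p}(1-\Lambda_i)=m(1-\kappa\epsilon^2). \tag{11}$$

**Lemma 6.** *If $\|G_0\|\le3$, every admissible pair satisfies*

$$C^{-1}\epsilon^2I\preceq\Sigma\preceq C(c\mu)^{-1}I\preceq\epsilon^{-1}I. \tag{12}$$

*Moreover, w.h.p. the following hold simultaneously for all admissible pairs $(c,D)$ and $(\tilde c,\tilde D)$.*

*(i) $\sum_i|\Sigma_{ii}-1|\le\epsilon^2m$.*

*(ii) If $c,\tilde c\ge c_*$ and $|D-\tilde D|^2\ge\sqrt\delta\,m$, then $\operatorname{tr}(S\tilde S)\le m\delta^{-2/3}$.*

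*Proof.* We have $v^T\Lambda v\ge c\mu|a\circ v|^2/2$ and $|b\circ v|\le|Jv|+3|a\circ v|$. Together with $\Lambda_i\ge1/2$ for $i>m$ and $\|J\|\le C$, this gives (12).

We first treat fixed pairs, working on the event $\|G_0\|\le3$. Uniformity is proved at the end.

*The determinant.* Let $\mathcal D=\epsilon^{2m}\det(\Lambda+\epsilon^{-2}J^TJ)$. Expand it by the Cauchy-Binet formula, and expand each minor of $J$ in its deterministic entries. Distinct Gaussian minors are orthogonal, and a minor of order $r$ has second moment $r!/m^r$. This gives

$$E\mathcal D=\sum_{B,U}\ \prod_{B}b_i^2\prod_{U}\kappa a_i^2\prod_{(B\cup U)^c}\Lambda_i\cdot\frac{(\kappa m\epsilon^2)^{l-|U|}}{(l-|U|)!}\cdot\frac{l!}{(\kappa m)^l}.$$

Here $B\subset\{1,\dots,m\}$ and $U\subset\{1,\dots,p\}$ are disjoint, and $l=m-|B|\ge|U|$.

Since $b_i^2+\kappa a_i^2+\Lambda_i=1$, the first three products define a probability distribution on $(B,U)$. Let $Y$ be $|U|$ plus an independent Poisson variable of mean $\kappa m\epsilon^2$. By (11), $Es^Y\le e^{\kappa m(s-1)}$ for $s>0$. Hence $P(Y=l)\le e^{-\kappa m}(e\kappa m/l)^l$, and

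$$E\mathcal D\le e^{\kappa m\epsilon^2}\sum_{l\le m}P(Y=l)\frac{l!}{(\kappa m)^l}\le Cm^{3/2}e^{-\kappa m(1-\epsilon^2)}.$$

After discarding an event of probability $m^{-10}$, we may assume that $\mathcal D\le m^{12}e^{-\kappa m(1-\epsilon^2)}$.

*One sample.* Given $G_0$, let $v\sim N(0,\Sigma)$ and put $X=\epsilon^2+|a\circ v|^2/m$. For fixed $v$,

$$E_{G_0}\,e^{-|Jv|^2/(2\epsilon^2)}=\epsilon^mX^{-m/2}e^{-|b\circ v|^2/(2X)}.$$

Add and subtract $\kappa|a\circ v|^2/(2X)=\kappa m(1-\epsilon^2/X)/2$ in the exponent. The averaged density of $v$ on the retained event is then at most $m^6W(X)\mathcal N_X(v)$. Here $\mathcal N_X$ is the centered product Gaussian density with inverse variances $\pi_i=\Lambda_i+(1-\Lambda_i)/X$, and by (11)

$$-2\log W(X)=\kappa m\epsilon^2\Big(\log X-1+\frac1X\Big)+\sum_i\big[(1-\Lambda_i)\log X+\log\pi_i\big].$$

The first term is nonnegative. The $i$th bracket is convex in $\log X$ and is at least $\Lambda_i(1-\Lambda_i)\min\{1,\log^2X\}/C$. So $W\le1$. The indices $i>m$ show that $W\le\exp(-m^{1/6})$ when $|X-1|>m^{-2/5}$.

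By (12), we may also discard the event $|v|>m$. Cut the remaining range of $X$ into $m^C$ intervals, on each of which $W(X)\mathcal N_X(v)$ varies with $X$ by a bounded factor. Then the probability of an event $\mathcal B$ is at most

$$m^C\sup_XW(X)\mathcal N_X(\mathcal B)+Cm^{-10}, \tag{13}$$

where $X$ runs over the values it takes on $\mathcal B$.

It follows that $|X-1|\le m^{-2/5}$ outside probability $Cm^{-10}$. Now fix signs $s_i$. For such $X$, Bernstein's inequality under $\mathcal N_X$ and (13) give $|\sum s_i(v_i^2-1)|\le m^{0.7}$ outside probability $Cm^{-10}$. By (12) and the Cauchy-Schwarz inequality, the exceptional event contributes $o(1)$ to the expectation. Thus

$$E\Big[\Big|\sum s_i(\Sigma_{ii}-1)\Big|;\ \|G_0\|\le3\Big]\le2m^{0.7}. \tag{14}$$

*Two samples.* Take conditionally independent samples $v,\tilde v$ for the two pairs in (ii). Let $Q$ be $\epsilon^2I$ plus $1/m$ times the Gram matrix of $a\circ v$ and $\tilde a\circ\tilde v$. By the preceding step and (12), all entries of $Q-I$ are at most $m^{-2/5}$ in size, outside probability $Cm^{-10}$.

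Put $K=\operatorname{diag}(\sqrt\kappa,\sqrt{\tilde\kappa})$ and $r_i=b_i\tilde b_i+\sqrt{\kappa\tilde\kappa}\,a_i\tilde a_i$. Average over $G_0$ as before, now adding and subtracting $\frac m2\operatorname{tr}(KQ^{-1}K(Q-\epsilon^2I))$. The joint density is at most $m^{12}W(Q)\mathcal N_Q(v,\tilde v)$, where $\mathcal N_Q$ has the $2\times2$ inverse covariance blocks

$$\pi_i=\begin{pmatrix}\Lambda_i&0\\0&\tilde\Lambda_i\end{pmatrix}+Q^{-1}\circ\begin{pmatrix}1-\Lambda_i&r_i\\r_i&1-\tilde\Lambda_i\end{pmatrix},$$

and

$$2\log W(Q)=-m\log\det Q+m\operatorname{tr}\big(KQ^{-1}K(Q-\epsilon^2I)\big)-m(1-\epsilon^2)(\kappa+\tilde\kappa)-\sum_i\log\det\pi_i .$$

For diagonal $Q$, $W(Q)$ is the product of the two one-sample weights, and so is at most $1$. The function $m^{-1}\log W$ is even in $Q_{12}$ and has bounded derivatives near $I$. Expanding in $Q_{12}$ and using (11), we get

$$2\log W(Q)\le-mQ_{12}^2\big(\Delta-Cm^{-2/5}\big),\qquad \Delta=1-\frac1m\sum_ir_i^2-\big(\sqrt\kappa-\sqrt{\tilde\kappa}\big)^2 .$$

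To estimate $\Delta$, replace $\kappa,\tilde\kappa$ by $c,\tilde c$ and drop the indices $i>m$. This costs $O(\mu)$. Unit vectors $(b,\alpha)$ and $(\tilde b,\tilde\alpha)$ satisfy

$$1-(b\tilde b+\alpha\tilde\alpha)^2=(\alpha-\tilde\alpha)^2+\alpha\tilde\alpha\big[(b-\tilde b)^2+(\alpha-\tilde\alpha)^2\big].$$

Apply this with $\alpha=\sqrt c\,a_i$ and $\tilde\alpha=\sqrt{\tilde c}\,\tilde a_i$. Since $m^{-1}\sum_{i\le m}a_i^2=1+O(\mu)$, and likewise for $\tilde a$,

$$\Delta\ge\frac{\sqrt{c\tilde c}}m\sum_{i\le m}\big[(a_i-\tilde a_i)^2+a_i\tilde a_i(b_i-\tilde b_i)^2\big]-C\mu\ \ge\ \frac{\sqrt\delta}C .$$

The last step uses $|D_i-\tilde D_i|\le C(|a_i-\tilde a_i|+\min\{a_i,\tilde a_i\}|b_i-\tilde b_i|)$.

The analogue of (13) now gives $Q_{12}^2\le\log^2m/(m\sqrt\delta)$ outside probability $Cm^{-10}$. Since $\operatorname{tr}(S\tilde S)=m^2E[Q_{12}^2\mid G_0]$, we conclude as before that

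$$E\big[\operatorname{tr}(S\tilde S);\ \|G_0\|\le3\big]\le2m\delta^{-1/2}\log^2m. \tag{15}$$

*Uniformity.* Differentiate the inverse that defines $\Sigma$ and use (12). On the convex set $\|G_0\|\le3$, both $\sum s_i\Sigma_{ii}$ and $\operatorname{tr}(S\tilde S)$ are $C\epsilon^{-5}$-Lipschitz functions of $\sqrt m\,G_0$ in the Frobenius norm. Extend them to all matrices with the same Lipschitz constant.

Their medians are controlled by (14) and (15). A deviation of $m^{0.7}$ from the median has probability at most $2\exp(-m^{1.3}/C)$. Both quantities are also $m^C$-Lipschitz in the admissible data when $\|G_0\|\le3$. A union bound over the $2^p$ sign vectors and over nets of size $\exp(Cm\log m)$ completes the proof. $\square$

## 3. A Randomized Decomposition Algorithm

We first need a point that nearly solves the most heavily smoothed problem.

**Lemma 7.** *Using only $G_{00}$, $q_1,\dots,q_m$, and random signs, one can construct $z^0\in R^m$ whose coordinates are independent copies of $Z_0$ and which satisfies, w.h.p.,*

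$$|(q_i)_{i\le m}+G_{00}u_0(z^0)-z^0|\le\epsilon^{2/3}\sqrt m .$$

*Proof.* Let $B$ be a Brownian motion with $B_0\sim N(0,\tau^2)$. Put $Y_s=E[u_0(B_t)\mid B_s]$ and $\psi(s)=EY_s^2$. Lemma 3 gives $\psi(t)=t$ and $0\le\psi'\le1$, so $\psi(s)\ge s$.

Set $s_0=0$ and $s_{r+1}=\psi(s_r)+1/N$. Stop at the first index $K$ with $s_K>t$. Then $K\le N+1$ and $s_K\le t+1/N$. With an independent random sign $\zeta$, let

$$V_1=Y_0+\zeta/\sqrt N,\qquad V_r=Y_{s_{r-1}}-Y_{s_{r-2}}\quad(2\le r\le K).$$

These variables are bounded and orthogonal, and $EV_r^2=s_r-s_{r-1}\ge1/N$. Also $E(u_0(B_t)-\sum V_r)^2\le2/N$.

We generate $m$ copies of this construction, starting from $B_0=(q_i)_{i\le m}$. Once the vector $V_r$ is known, let $e_r$ be the next Gram-Schmidt vector of $V_1,\dots,V_r$. In a degenerate case take any unit vector orthogonal to the earlier ones. Use $\xi_r=\sqrt m\,G_{00}e_r$ as the $r$th normalized Brownian increment. Since $e_r$ is determined by the past and is orthogonal to $e_1,\dots,e_{r-1}$, the vector $\xi_r$ is standard Gaussian and independent of the past. Hence

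$$z^0=B_0+\sum_r\sqrt{\min\{s_r,t\}-s_{r-1}}\ \xi_r$$

has the stated law.

The Gram matrix of the vectors $V_r/\sqrt{m(s_r-s_{r-1})}$ has expected squared Frobenius distance at most $CN^3/m$ from $I$. So w.h.p. its Cholesky factor is within $\epsilon$ of $I$. Then $G_{00}\sum V_r$ is within $C\epsilon\sqrt m$ of $\sum\sqrt{s_r-s_{r-1}}\,\xi_r$.

The remaining errors, $u_0(z^0)-\sum V_r$ and the truncation of the last increment, have mean square at most $Cm/N$. Markov's inequality finishes the proof. $\square$

**Algorithm A**

*Step 1.* Construct $z^0$ by Lemma 7 and set $y^0=0\in R^k$. The current point is always $x^j=(u_j(z^j),y^j,0)\in R^n$.

*Step 2 (definition of transition $j$).* Let $D^j=(D_j(z_i^{j-1}))_{i\le m}$. If $\|G_0\|\le3$ and $(c_j,D^j)$ is admissible, call the transition *regular*, draw $v^j\sim N(0,\Sigma)$, and put $\gamma_i^j=v_i^j/\sqrt{\Sigma_{ii}}$. Otherwise put $v^j=0$ and $\vartheta=0$, and draw $\gamma^j\sim N(0,I)$. Set

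$$z_i^j=z_i^{j-1}+\sqrt h\,b_j(z_i^{j-1})\gamma_i^j,\qquad y_i^j=y_i^{j-1}+\sqrt h\,\vartheta\,\gamma_{m+i}^j .$$

*Step 3.* Perform transitions $1,\dots,N/2$ once, and store the state.

*Step 4.* From the stored state, perform transitions $N/2+1,\dots,N$ with fresh random numbers. Call this a *run*.

*Step 5.* Solve the linear system

$$x_i=\operatorname{sign}z_i^N\quad\text{if }i\le m\text{ and }\sigma|z_i^N|>1,\qquad F_i(x)=0\quad\text{for all other }i\le n. \tag{16}$$

If $x$ solves (1), return it. Otherwise go to Step 4, and report failure after $M$ runs.

Almost surely all principal minors of $I-\sigma G$ are nonzero, so (16) has a unique solution. The last $2k$ rows of $(G,q)$ and the last $k$ columns of $G$ are used only in Step 5. For now we treat the scalar functions as known exactly; their computation is discussed in the proof of Theorem 1. We write $a^j,J_j,S_j$ for the objects of Definition 5 at transition $j$, with $S_j=0$ if the transition is not regular.

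**Lemma 8.** *For a single run, the following hold w.h.p.*

*(i) All transitions are regular, and $|D^l-D^j|^2\ge\sqrt\delta\,m$ whenever $(l-j)h\ge\theta$.*

*(ii) $\|y^N\|_\infty\le1/2$ and $|x^N-x^{N/2}|^2\ge m/C$.*

*(iii) The vectors $((q+Gx^N)_i-z_i^N)_{i\le m}$ and $x^N-x^{N/2}-\sqrt h\sum_{j>N/2}a^j\circ v^j$ have norm at most $\eta^2\sqrt m$.*

*Proof.* Given the data and the past, each $\gamma_i^j$ is standard normal. So each path $(z_i^j)_j$ has exactly the law (5).

By (12), the conditional correlation matrix of $\gamma^j$ has norm at most $C\epsilon^{-3}$. Its entrywise powers have no larger norm. The Hermite expansion therefore gives, conditionally,

$$\operatorname{Var}\sum_if_i(\gamma_i^j)\le C\epsilon^{-3}\sum_i\operatorname{Var}f_i(\gamma_i^j).$$

Apply this to the martingale increments of a bounded function of the path, and use the independence of the $z_i^0$. The average of that function over $i\le m$ has variance at most $C\epsilon^{-3}/m$. Hence any $CN^2$ such averages are w.h.p. all within $\epsilon$ of their means.

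With Lemma 3 and (10), this proves (i). It also proves the second part of (ii), because $E(u_N(Z_N)-u_{N/2}(Z_{N/2}))^2\ge T(1-\mu)/2$.

Each $y_i^N$ is a sum of conditionally Gaussian increments of total variance at most $C/\log^2n$. A union bound gives the first part of (ii).

If all transitions are regular, the residual in (iii) equals the initial residual plus

$$\sqrt h\sum_jJ_j\gamma^j+G_{00}\sum_jR_j,$$

where $R_j$ now denotes the vector of remainders. On the event of Lemma 6, each regular transition satisfies, conditionally,

$$E|J_jv^j|^2\le\epsilon^2p,\qquad E|\gamma^j-v^j|^2=\sum_i\big(1-\sqrt{\Sigma_{ii}}\big)^2\le\epsilon^2m .$$

The sums over regular transitions are martingales. So these bounds, (7), Lemma 7, and Markov's inequality prove both parts of (iii). $\square$

## 4. Global Convergence Property

For a run, let $\mathcal L$ be the affine space defined by the first $m$ equations of (16). Call $\hat x\in\mathcal L$ a *center* if every point of $\mathcal L$ within distance $1/n$ of $\hat x$ lies in the box and satisfies the first $m$ conditions of (1).

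**Lemma 9.** *A single run has, w.h.p., a center $\hat x$ with $|\hat x-x^N|\le C\eta\sqrt m$.*

*Proof.* Let $\mathcal I=\{i\le m:\sigma|z_i^N|\le1\}$, and let $P$ be the coordinate projection onto $\mathcal I$. Put $A=I-\sigma G_{00}P$. Let $H$ consist of the first $m$ rows of the last $k$ columns of $G$. Then $H$ is independent of $A$.

*Few small singular values.* Fix a set $\mathcal I$, and let $s_i$ be the singular values of $B=I-\sigma G_{\mathcal{II}}$. Put $f=\sum\delta^4/(s_i^2+\delta^4)$ and $l=\lceil\delta^2m\rceil$. If $|\mathcal I|\le l$, then $f\le l$. Otherwise delete $l$ columns of $B$ to get $B'$. Interlacing gives

$$f\le l+\delta^4\operatorname{tr}(B'^TB')^{-1}.$$

This trace is the sum of the inverse squared distances from each column to the span of the others. Each squared distance is $\sigma^2/m$ times a noncentral chi-square variable with $l+1$ degrees of freedom. Hence $Ef\le C\delta^2m$.

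As a function of $\sqrt m\,G_{00}$, $f$ is $C\delta^{-2}$-Lipschitz. So w.h.p. $f\le C\delta^2m$ for all $2^m$ sets $\mathcal I$ at once. The matrix $A$ is $\operatorname{diag}(B,I)$ times a triangular matrix with bounded inverse. Thus at most $C\delta^2m$ singular values of $A$ lie below $\delta^2/C$.

*An $\ell_1$ bound.* We claim that w.h.p.

$$\|A^T\lambda\|_1+\|H^T\lambda\|_1\ge\delta^6\sqrt m\qquad\text{for all unit vectors }\lambda. \tag{17}$$

Suppose that $\|A^T\lambda\|_1<\delta^6\sqrt m$. After its $l$ largest entries are removed, $A^T\lambda$ has Euclidean norm at most $\delta^5$. Invert $A^T$ on the singular values above $\delta^2/C$. This shows that $\lambda$ is within $C\delta^3$ of a subspace of dimension at most $C\delta^2m$, which depends only on $A$ and the removed positions.

All such $\lambda$ are therefore within $\delta^2$ of a set of $\exp(C\delta^2m\log m)$ unit vectors, independent of $H$. A fixed unit vector $\lambda'$ satisfies $\|H^T\lambda'\|_1\ge\delta\sqrt m/2$ outside probability $e^{-k/C}$. Since $\delta^2m\log m=o(k)$, a union bound applies. The inequality $\|H^T(\lambda-\lambda')\|_1\le3\sqrt k\,\delta^2$ now proves (17).

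By duality, (17) means that every $r\in R^m$ can be written as

$$r=A\xi-Hy',\qquad \|(\xi,y')\|_\infty\le\delta^{-6}|r|/\sqrt m. \tag{18}$$

*Rounding.* Take each $z_i^N$ that is within $\eta$ of a breakpoint $\pm1/\sigma$, and move it to distance $\eta$ on the same side. Call the resulting vector $w$. By Lemma 4(i), w.h.p. at most $\eta^{\nu/2}m$ coordinates are moved. By Lemma 8(iii), the vector $r$ formed by the first $m$ entries of $q+G(\phi(w),y^N,0)-w$ satisfies $|r|\le C\eta^{1+\nu/4}\sqrt m$.

Apply (18). Since $\delta\ge\eta^{\nu/25}$, we get $\|(\xi,y')\|_\infty\le\eta/2$. No breakpoint is crossed, so $\phi(w+\xi)=\phi(w)+\sigma P\xi$. Therefore $\hat x=(\phi(w+\xi),y^N,y')$ satisfies

$$(q+G\hat x)_i=w_i+\xi_i\qquad(i\le m).$$

Thus $\hat x\in\mathcal L$, and all the required inequalities hold with margin at least $\eta/C$. This is much larger than $1/n$. $\square$

Put $\rho=\theta^{1/12}$. Up to a factor $1+o(1)$, it is a fixed negative power of $n$. In the analysis we regard all $M$ runs as performed.

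**Lemma 10.** *With high probability there are at least $M/2$ runs, selected without using the last $2k$ rows, with the following property. Each has a center, and the components of these centers orthogonal to $x^{N/2}$ have lengths at least $\sqrt m/C$ and pairwise cosines at most $C\rho$ in absolute value.*

*Proof.* In this proof all sums are over $j>N/2$. By (10) and (12), $\|S_j\|\le C/\mu$. Let $V=h\sum S_j$.

For time lags of at least $\theta$, use Lemmas 6(ii) and 8(i). For the other lags, use $\operatorname{tr}(S_jS_l)\le Cm/\mu$, which follows from Lemma 6(i). For a single run we obtain, w.h.p.,

$$\operatorname{tr}V^2\le Cm(\delta^{-2/3}+\theta/\mu)\le C\theta m/\mu. \tag{19}$$

We now remove the few directions in which too much variance accumulates. Put $\lambda=\theta^{1/3}/\mu$, and write $a^j\circ v^j=S_j^{1/2}\zeta_j$ with $\zeta_j$ conditionally standard Gaussian. Start from $V'_{N/2}=0$. Let $E_j$ be the span of the eigenvectors of $V'_{j-1}$ with eigenvalue above $\lambda$, and let $P_j$ be the orthogonal projection onto $S_j^{1/2}E_j$. Set

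$$V'_j=V'_{j-1}+hS_j^{1/2}(I-P_j)S_j^{1/2},$$

$$\xi'=\sqrt h\sum S_j^{1/2}(I-P_j)\zeta_j,\qquad \xi''=\sqrt h\sum S_j^{1/2}P_j\zeta_j .$$

The matrix added at step $j$ vanishes on $E_j$. By induction, $\|V'_N\|\le\lambda+Ch/\mu\le2\lambda$ always. Hence, given the data and the stored state, every fixed unit vector $e$ satisfies

$$P(|e^T\xi'|>\rho\sqrt m)\le2\exp\Big(-\frac{\rho^2m}{4\lambda}\Big)=2\exp\Big(-\frac{k\,\theta^{-1/6}}{4\log^2n}\Big)\le M^{-3}. \tag{20}$$

Also $0\preceq V'_j\preceq V$. So (19) gives $\dim E_j\le\operatorname{tr}V^2/\lambda^2\le C\theta^{1/3}\mu m$. On that event the conditional variances of the increments of $\xi''$ sum to at most $C\theta^{1/3}m$. Stop the martingale before this bound is exceeded and apply Markov's inequality. This gives $|\xi''|\le\rho\sqrt m$ w.h.p.

Call a run *good* if this bound and the conclusions of Lemmas 8 and 9 hold. A good run satisfies

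$$|\hat x-x^{N/2}-\xi'|\le C\rho\sqrt m,\qquad \sqrt m/C\le|\xi'|\le C\sqrt m .$$

Given the first $m$ rows and the stored state, the runs are independent and identically distributed. Their conditional probability of being good is w.h.p. at least $3/4$. So w.h.p. at least $M/2$ of them are good.

Finally, apply (20) with $e$ along $x^{N/2}$, and with $e$ along the vector $\xi'$ of each other run. A union bound over these $M^2$ events proves the lemma. $\square$

The next lemma shows that a new Gaussian equation nearly vanishes at many points of such a family. Put $\omega=\exp(-\log^3n)$.

**Lemma 11.** *Let $e_1,\dots,e_L$ be unit vectors with $|e_\alpha^Te_{\alpha'}|\le C\rho$ for $\alpha\ne\alpha'$. Let $L\ge\exp(\log^5n)$ and $|t_\alpha|\le\log n$, and let $g$ be a standard Gaussian vector. With probability at least $1-n^{-2}$, at least $L\omega^2\exp(-\log^2n)$ indices satisfy $|g^Te_\alpha-t_\alpha|\le\omega^2$.*

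*Proof.* Each of these events has probability at least $2\omega^2\exp(-\log^2n)$. Let $f_\alpha$ be its indicator divided by its probability, and let $f=L^{-1}\sum f_\alpha$. It suffices to show that $f\ge1/2$.

We have $\|f_\alpha\|_2^2\le\omega^{-3}$. The $l$th Hermite coefficient $c_{\alpha l}$ of $f_\alpha$ is an average of $H_l$ near $t_\alpha$. Since $H_l(s)=E(s+i\gamma)^l/\sqrt{l!}$, we have $|c_{\alpha l}|\le(C\log n)^l$. With $\rho'=C\rho$, the component of $f$ of degree $l$ satisfies

$$\|f^{(l)}\|_2^2\le\Big(\rho'^{\,l}+\frac1L\Big)\frac1L\sum_\alpha c_{\alpha l}^2 .$$

Let $l_0=\lceil\log^3n\rceil$, so that $1/L\le\rho'^{\,l_0}$. The components with $l>l_0$ have total squared norm at most $2\rho'^{\,l_0}\omega^{-3}\le n^{-3}$. For any fixed $r\ge2$, hypercontractivity gives

$$\Big\|\sum_{1\le l\le l_0}f^{(l)}\Big\|_r\le\sqrt2\sum_{l\ge1}\big(C\sqrt{r\rho'}\log n\big)^l\le\rho^{1/4}.$$

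Choose the constant $r$ so that $(4\rho^{1/4})^r\le n^{-3}$. Markov's inequality for the two parts gives $P(|f-1|>1/2)\le n^{-2}$. $\square$

*Proof of Theorem 1.* The algorithm checks its output, so it never returns a wrong answer. It remains to bound its probability of failure and its cost.

*Success.* Condition on the runs of Lemma 10, and reveal the last $2k$ rows one at a time. After $j$ rows we maintain a family of at least $\omega^{3j}M/2$ runs. Each has a point $x_\alpha$, within $Cj\omega$ of its center, in the affine space

$$\mathcal L_\alpha\cap\{F_{m+1}=\dots=F_{m+j}=0\}. \tag{21}$$

For $j\le2k$, the size $L$ of the family exceeds $\exp(\log^5n)$, and the points retain the geometric properties of Lemma 10.

Let $j<2k$ and $i=m+j+1$. Write row $i$ of $G$ as $g^T/\sqrt m$. Condition on $q_i$ and on the component of $g$ along $x^{N/2}$. Then

$$F_i(x_\alpha)=-\kappa_\alpha(g^Te_\alpha-t_\alpha),$$

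where the $e_\alpha$ are the normalized orthogonal components and $1/C\le\kappa_\alpha\le C$. Outside probability $n^{-2}$, all $|t_\alpha|\le\log n$. By Lemma 11, at least $L\omega^2\exp(-\log^2n)$ of the points then satisfy $|F_i(x_\alpha)|\le C\omega^2$, outside a further probability $n^{-2}$.

The space (21) has dimension at least $2k-j\ge1$. Before revealing row $i$, choose a unit direction in each such space. The derivative of $F_i$ in this direction has size at most $\omega$ with probability at most $C\omega\sqrt m$. Given $g$, the event $|F_i(x_\alpha)|\le C\omega^2$ has probability at most $C\omega^2$, because $q_i$ has a bounded density. So, outside probability $n^{-2}$, both events occur for at most $n^3L\omega^3$ runs.

At least $\omega^3L$ runs therefore have $|F_i(x_\alpha)|\le C\omega^2$ and a derivative of size greater than $\omega$. For each of them, a move of length at most $C\omega$ inside (21) makes $F_i$ exactly zero. This completes the induction step, with failure probability $O(n^{-2})$.

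After $2k$ steps, w.h.p. some run remains. Its point is within $Ck\omega<1/n$ of its center and satisfies $F_i=0$ for all $i>m$. It therefore solves (1). It also solves (16), so Step 5 finds it.

*Cost.* All the scalar functions are determined by $t$, $T$, the $c_j$, and the times $s_r$ of Lemma 7. This is a list of $O(N)$ numbers in $[0,2]$. We check that approximating it is enough.

The functions $u_j$, $b_j$, and $D_j$ are $n^C$-Lipschitz. In (4), the root is at least $\sqrt{\nu h}$, and the derivative of $w^2+cA^2$ in $w$ is at least $2w$. So one application of Lemma 2 amplifies errors in $c$, $h$, and the values of $u$ by at most $n^C$.

With high probability the same bound holds for each step of Lemma 7 and for each transition. Indeed, the random numbers are at most $n$ in size, the Gram matrix is close to $I$, (12) holds, and $\hat\mu$ is within $\epsilon$ of $\mu$. By Lemma 4(i), w.h.p. no $z_i^N$ lies within $n^{-2/\nu}$ of a breakpoint.

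Consequently, if the list and the scalar functions are computed to precision $n^{-CN}$, then w.h.p. a run with the same random numbers produces the same system (16). This event does not involve the last $2k$ rows, so it can be added to the definition of a good run in Lemma 10.

Tables of this precision, on intervals of length $O(nN)$, are obtained by Riemann sums and bisection in $n^{O(N)}$ operations. We try all $n^{O(N^2)}$ lists on a grid of this precision. A run is abandoned if one of its operations is undefined or leaves the tables. The total cost is at most

$$M\,n^{O(N^2)}=\exp\big(O(n^{1-2\beta}\log^4n)\big)\le\exp(n^{1-\beta}).\qquad\square$$

## 5. An Example

Condition (3) can be checked without computing $t_*$. In terms of the original $\sigma$ and $\tau$, the bound $t_*<1$ gives

$$\chi\ge\sigma^2P\Big(|\gamma|<\frac1{\sigma\sqrt{1+\tau^2}}\Big)\ge\sigma\sqrt{\frac2{\pi(1+\tau^2)}}\,\exp\Big(-\frac1{2\sigma^2(1+\tau^2)}\Big).$$

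The right side increases to infinity with $\sigma$.

**Example 12.** Let $\tau=1$. At $\sigma=2$ the right side equals $2e^{-1/16}/\sqrt\pi>1.05$. Theorem 1 therefore applies to $F(x)=x-\sigma(q+Gx)$, with standard normal $q$, for every fixed $\sigma\ge2$.

The exponent $\beta$ has not been optimized. The result is asymptotic, and we make no claim about practical performance. We have not determined whether these problems can be solved exactly in polynomial time.
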